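# Global Minimization for Attention Regression: from $d^2$ Dimensions to $2d-1$ Dimensions via Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models read their context through attention. Gao, Song and Xie modeled an attention layer by two regression problems in a matrix $X\in\mathbb R^{d\times d}$:

- Normalized version: $\min_X\|D(X)^{-1}\exp(A_1XA_2^\top)-B\|_F^2$.
- Rescaled version: $\min_X\|\exp(A_1XA_2^\top)-D(X)B\|_F^2$.

Their tensor trick turns both into problems in $d^2$ variables with design matrix $\mathsf A=A_1\otimes A_2$. Their Lipschitz analysis then treats $\mathsf A$ as arbitrary. We ask whether the Kronecker structure makes these problems easier.

Scale the loss so that it and its gradient are $1$-Lipschitz on the unit ball. We count the evaluations of the loss and gradient needed to find an $\epsilon$-global minimizer, uniformly in the context length. For fixed $d$, in both versions and up to a logarithmic factor, the count is

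- $\epsilon^{-d^2/2}$ for arbitrary $\mathsf A$, with or without randomness;
- $\epsilon^{-(2d-1)/2}$ for $\mathsf A=A_1\otimes A_2$ and randomized algorithms;
- $\epsilon^{-\Theta(d^2)}$ for $\mathsf A=A_1\otimes A_2$ and deterministic algorithms.

The tensor structure thus lowers the effective dimension from $d^2$ to exactly $2d-1$, but deterministic algorithms still face a dimension of order $d^2$.

## 1 Introduction

Large language models are built on the Transformer [VSP+17], and they can adapt to a task described in their input. One explanation of this in-context learning is that the context defines a loss and the model takes gradient steps on it [ONR+23]. For softmax attention, this view has been studied through single softmax regression [LSX+23] and through the matrix problems of [GSX23]. These losses are not convex, so it is natural to ask how many evaluations it takes to minimize them globally.

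**The matrix formulation.**

**Definition 1.1** ([GSX23]). Let $A_1,A_2\in\mathbb R^{n\times d}$ have rows $a_i$ and $k_j$, let $B\in\mathbb R^{n\times n}$, and put $D(X):=\mathrm{diag}(\exp(A_1XA_2^\top)\mathbf 1_n)$. The normalized and rescaled losses are
$$L_c(X):=\tfrac12\|D(X)^{-1}\exp(A_1XA_2^\top)-B\|_F^2,\qquad L_q(X):=\tfrac12\|\exp(A_1XA_2^\top)-D(X)B\|_F^2 .$$

**The vector formulation.** The logit $a_i^\top Xk_j$ equals $\langle a_ik_j^\top,X\rangle$. The tensor trick lists the matrices $a_ik_j^\top$ as the rows of $\mathsf A\in\mathbb R^{n^2\times d^2}$. The theorems of [GSX23] allow other rows as well.

**Definition 1.2** (Instances). Let $\xi_{ij}\in\mathbb R^{d\times d}$ satisfy $\sum_j\|\xi_{ij}\|_F^2\le1$ for each $i\in[n]$. Let $b_1,\dots,b_n\in\mathbb R^n$ be probability vectors. Put $u_i(X):=(e^{\langle\xi_{ij},X\rangle})_{j\in[n]}$ and $\alpha_i:=\langle u_i,\mathbf 1_n\rangle$, and
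$$L_c:=\tfrac12\sum_i\|u_i/\alpha_i-b_i\|_2^2,\qquad L_q:=\tfrac12\sum_i\|u_i-\alpha_ib_i\|_2^2 .$$
We call this a *general instance*. It is a *tensor instance* if $\xi_{ij}=a_ik_j^\top$ for all $i,j$.

These normalizations imply the bounds on $\mathsf A$ and $b$ assumed in [GSX23]. From now on we fix one of the two versions and call its loss $L$.

**Counting evaluations.** The analysis in [GSX23] provides Lipschitz constants for $L$ and $\nabla L$. We measure accuracy relative to such constants. Let $\mathbb B$ be the closed unit Frobenius ball, and let
$$M(f):=\max_{X\in\mathbb B}\max\{\|\nabla f(X)\|_F,\ \|\nabla^2f(X)\|\}.$$

**Definition 1.3** (Landscapes). A *landscape* is a function $cL+c_0$ on $\mathbb B$, where $c>0$, $c_0\in\mathbb R$, and $L$ comes from an instance of any length $n$. Let $\mathcal F_{\rm gen}$ and $\mathcal F_\otimes$ be the sets of general and tensor landscapes $f$ with $M(f)\le1$.

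**Definition 1.4** (Complexity). An *evaluation* at $X\in\mathbb B$ returns $f(X)$ and $\nabla f(X)$ exactly. An *$\epsilon$-minimizer* is a point $\hat X\in\mathbb B$ with $f(\hat X)\le\min_{\mathbb B}f+\epsilon$.

- $N^{\rm det}(\mathcal F,\epsilon)$ is the least number of adaptive evaluations with which a deterministic algorithm finds an $\epsilon$-minimizer of every $f\in\mathcal F$.
- $N^{\rm ran}(\mathcal F,\epsilon)$ is the same number for randomized algorithms that succeed with probability at least $2/3$ on every $f\in\mathcal F$.

Our question is whether $\mathcal F_\otimes$ is easier than $\mathcal F_{\rm gen}$.

## 2 Our Results

All three theorems hold for both versions. The constant $C$ is absolute, and $c_d,\epsilon_d>0$ depend only on $d$.

### 2.1 Randomized Algorithms

**Theorem 2.1** (Main result; see Theorems 7.4 and 8.3). *For $d\ge2$ and $0<\epsilon\le\epsilon_d$,*
$$\frac{c_d}{\log(1/\epsilon)}\,\epsilon^{-(2d-1)/2}\ \le\ N^{\rm ran}(\mathcal F_\otimes,\epsilon)\ \le\ (Cd^2/\epsilon)^{(2d-1)/2}\log(1/\epsilon).$$

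The algorithm is nonadaptive, uses no gradients, and recovers the whole landscape to uniform error $\epsilon/2$. It works for every smooth loss of the form $\sum_i\phi_i(X^\top a_i)$. This includes the sparse, cross entropy and entropy losses of [GSX23], with or without weight decay.

### 2.2 Deterministic Algorithms

**Theorem 2.2** (See Theorem 9.3 and Fact 4.4). *For $d\ge5$ and $0<\epsilon\le\epsilon_d$,*
$$c_d\,\epsilon^{-d^2/18}\ \le\ N^{\rm det}(\mathcal F_\otimes,\epsilon)\ \le\ (9/\epsilon)^{d^2/2}.$$

For $d\ge18$ the deterministic exponent is therefore strictly larger than the randomized one, and their ratio grows linearly in $d$.

### 2.3 Without the Tensor Structure

**Theorem 2.3** (See Theorem 8.3 and Fact 4.4). *For $d\ge2$ and $0<\epsilon\le\epsilon_d$,*
$$\frac{c_d}{\log(1/\epsilon)}\,\epsilon^{-d^2/2}\ \le\ N^{\rm ran}(\mathcal F_{\rm gen},\epsilon)\ \le\ N^{\rm det}(\mathcal F_{\rm gen},\epsilon)\ \le\ (9/\epsilon)^{d^2/2}.$$

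So no analysis that treats $\mathsf A$ as arbitrary can give Theorem 2.1.

**Techniques.** The rank-one matrices form a set of dimension $2d-1$. As a result, a tensor landscape lies within $O(p^{-2})$ of a space of polynomials of dimension $K=O(p^{2d-1})$.

This alone does not give an algorithm, because fitting from point values can amplify the approximation error by a factor of $\sqrt K$. We perturb each query at random so that the expected answer is exactly a polynomial in that space. The approximation error then becomes unbiased noise, which averages out.

Against a deterministic algorithm, we build a peak from ridge functions and cut a small hole in each of them around every query. An inequality for singular values shows that the holes do not spoil smoothness.

**Scope.** We count evaluations, not arithmetic operations. The last step of our algorithm searches a net in dimension $d^2$, with no further evaluations. The hard instances have length $n$ growing with $1/\epsilon$, and the units $c,c_0$ are not revealed to the algorithm. We do not know the exact deterministic exponent between $d^2/18$ and $d^2/2$.

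**Roadmap.** Section 3 reviews earlier work, and Section 4 collects standard facts. Section 5 places tensor landscapes in a space of ridge functions, and Section 6 realizes members of that space by instances. Section 7 gives the algorithm. Sections 8 and 9 prove the randomized and deterministic lower bounds.

## 3 Related Work

**Softmax and attention regression.** The algorithms of [DLS23, GSY23] solve regularized single softmax regressions by Newton's method from a good starting point. The papers [LSX+23, GSX23] bound the effect of one update. Kronecker structure is known to speed up linear regression [DSSW18]. In [BSHK26], the weights of an attention model are learned by querying its inputs, whereas we query the weights and the context is hidden. The paper [COPJ19] shows that low-dimensional slices of the loss of a large network can take any shape. We know of no earlier bound for our problem better than the generic grid bound $\epsilon^{-d^2/2}$.

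**Global optimization and randomization.** For general functions with Lipschitz gradient in $m$ variables, the complexity is of order $\epsilon^{-m/2}$, and randomization does not help [NY83, Nov88]. Randomization can help in uniform approximation from arbitrary linear measurements [Kun17]. On convex symmetric classes, it improves the polynomial rate of uniform approximation by at most one [KNU24]. Krieg [Kri26] compares deterministic and randomized optimization on such classes, and asks for the largest difference of rates on a fixed class. We do not determine that difference.

**Ridge functions.** Spans of ridge functions with restricted directions were described in [LP93]. The ones used here solve John's ultrahyperbolic equations [Joh38], though we will not need this. Sampling a single ridge function of unknown direction was studied in [MUV15, DM19]. Our losses are sums of arbitrarily many.

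**Borrowed tools.** The following ideas come from earlier work.

- Polynomial projections on a ball respect ridge structure [LS75, Pet98].
- Our smoothing kernel is a Jackson kernel on the sphere, as in [NS64].
- Lemma 7.3 is a known finite form of optimal design [KW60, MSTX19].
- The $\sqrt K$ amplification is analyzed in [LSW20]. Avoiding it by random queries resembles self-correction [BLR93].
- Lemma 8.2 follows the divergence method for adaptive sensing [ACD13].
- Lemma 6.3 adapts a standard interpolation argument [Yam50].

## 4 Preliminary

Section 4.1 fixes notation, and Section 4.2 lists the facts we use.

### 4.1 Notations

Let $d\ge2$ and $m:=d^2$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|f\|_{C^2}:=\max\{\max_{\mathbb B}|f|,M(f)\}$. The singular values of $Z$ are $\sigma_1(Z)\ge\dots\ge\sigma_d(Z)$. The constants $C$ and $C_d$ may change from line to line. Algorithms are measurable and stop after their allotted number of evaluations, whatever answers they receive.

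### 4.2 Facts

**Fact 4.1.** The ball $\mathbb B$ has a $\delta$-net of size at most $(1+2/\delta)^m$. Polynomials are dense in $C^2$ of any closed ball. Polynomials of degree at most $p$ are spanned by the powers of linear forms with exponent at most $p$.

**Fact 4.2** (Rotfel'd; see [Bha97, Section IV.2]). If $\varphi$ is concave and nondecreasing on $[0,\infty)$ and $\varphi(0)=0$, then
$$\sum_j\varphi(\sigma_j(Z+Z'))\le\sum_j\varphi(\sigma_j(Z))+\sum_j\varphi(\sigma_j(Z')).$$

**Fact 4.3** (See [ER05]). Under Lebesgue measure on $\mathbb R^{d\times d}$, the ordered singular values have density proportional to $\prod_{i<j}(\sigma_i^2-\sigma_j^2)$.

**Fact 4.4** (Grid bound). If $M(f)\le1$ and $\epsilon\le1$, then $(9/\epsilon)^{m/2}$ deterministic evaluations suffice to find an $\epsilon$-minimizer.

*Proof.* Evaluate $f$ on a $\sqrt\epsilon$-net. Within distance $\sqrt\epsilon$ of each net point, the first-order Taylor polynomial has error at most $\epsilon/2$. Minimize these finitely many local models over $\mathbb B$. ∎

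## 5 Ridge Functions

This section describes what remains of the Kronecker structure after vectorization.

**Definition 5.1.** Let
$$\mathcal P_p:=\mathrm{span}\{X\mapsto(a^\top Xk)^t:\ a,k\in\mathbb R^d,\ 0\le t\le p\}.$$
Let $\mathcal V$ be the closure of $\bigcup_p\mathcal P_p$ in $C^2(\mathbb B)$.

**Lemma 5.2.**

- **Part 1.** If $\phi\in C^2(\mathbb R^d)$ and $a\in\mathbb R^d$, then $X\mapsto\phi(X^\top a)$ lies in $\mathcal V$.
- **Part 2.** Every tensor landscape lies in $\mathcal V$.
- **Part 3.** $\dim\mathcal P_p\le(p+1)\binom{p+d-1}{d-1}^2$.

*Proof.* Part 1 follows from Fact 4.1 applied to $\phi$. For Part 2, the $i$-th summand of $L$ depends on $X$ only through $X^\top a_i$.

For Part 3, expand $(a^\top Xk)^t$ as a polynomial in $(a,k)$ of bidegree $(t,t)$. It has $\binom{t+d-1}{d-1}^2$ coefficients. These are fixed polynomials in $X$, and their span contains every function $(a^\top Xk)^t$. Now sum over $t\le p$. ∎

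## 6 From Ridge Functions to Instances

The oracle is exact, so our lower bounds need exact linear structure among true landscapes. Section 6.1 treats one row, Section 6.2 builds affine families of landscapes, and Section 6.3 derives an interpolation property.

### 6.1 One Row

**Lemma 6.1.** Assume the following.

- The matrices $\zeta_1,\dots,\zeta_J$ and the number $w\ge1$ are fixed, and $W:=Jw^2$.
- The length $n$ is large, and $z:=n-J$ is even.
- A row has logits $\langle\zeta_1,X\rangle,\dots,\langle\zeta_J,X\rangle$ followed by $z$ zeros.
- We write $v:=(e^{\langle\zeta_j,X\rangle})_{j\le J}$, $V:=\sum_jv_j$ and $\alpha:=z+V$.

Then for every $\beta\in[0,w]^J$ there is a probability vector $b$ for which the rescaled and normalized losses of this row are
$$\ell_q=\frac{|v|^2}2+\frac{V^2}{2z}-\frac\alpha n\langle v-\mathbf 1,\beta\rangle+\frac{W\alpha^2}{2n^2},\qquad n^2\ell_c=\frac{n^2}{\alpha^2}\,\ell_q .$$
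In particular, $\ell_q$ and $n^2\ell_c$ are affine in $\beta$. As $n\to\infty$, both tend in $C^2(\mathbb B)$ to $\frac12|v|^2-\langle v-\mathbf 1,\beta\rangle+\frac W2$.

*Proof.* Let $\sigma:=\sum_j\beta_j$, and set $b_j:=\beta_j/n$ for $j\le J$. Give half of the other entries the value $(1-\sigma/n)/z+t$ and half the value $(1-\sigma/n)/z-t$, where
$$zt^2:=\frac{W-|\beta|^2}{n^2}+\frac{1-(1-\sigma/n)^2}{z}.$$
For large $n$ the right side is nonnegative and $O(n^{-2})$, uniformly in $\beta$. Hence $t=O(n^{-3/2})$, and $b$ is a probability vector.

With $u:=(v,\mathbf 1_z)$ we have
$$|u|^2=|v|^2+z,\qquad\langle u,b\rangle=1+\frac{\langle v-\mathbf 1,\beta\rangle}n,\qquad|b|^2=\frac1z+\frac W{n^2}.$$
Substitute these into $\ell_q=\frac12|u|^2-\alpha\langle u,b\rangle+\frac12\alpha^2|b|^2$, and use $\frac z2-\alpha+\frac{\alpha^2}{2z}=\frac{V^2}{2z}$. This gives the first formula. The second holds because $\ell_c=\ell_q/\alpha^2$. The limit follows because $\alpha/n\to1$ in $C^2(\mathbb B)$. ∎

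### 6.2 Affine Families

**Lemma 6.2.** Assume the following.

- $\mathcal W:=\mathcal V$ in the tensor case, and $\mathcal W:=C^2(\mathbb B)$ in the general case.
- $g_1,\dots,g_r\in\mathcal W$ and $\delta>0$.

Then there are $\tilde g_0,\dots,\tilde g_r\in\mathcal W$ with these properties.

- **Part 1.** $\|\tilde g_0\|_{C^2}\le\delta$, and $\|\tilde g_l-g_l\|_{C^2}\le\delta$ for $1\le l\le r$.
- **Part 2.** For every $\theta\in[-1,1]^r$, the function $\tilde g_0+\sum_l\theta_l\tilde g_l$ is a tensor landscape, or a general landscape, respectively.

*Proof.* **Reduction to exponential sums.** Each $g_l$ is a limit of combinations of powers $\langle\zeta,X\rangle^t$, where $\zeta=ak^\top$ in the tensor case. As $\tau\to0$,
$$\tau^{-t}(e^{\tau\langle\zeta,X\rangle}-1)^t\to\langle\zeta,X\rangle^t\quad\text{in }C^2(\mathbb B).$$
The left side involves only the frequencies $0,\tau\zeta,\dots,t\tau\zeta$. Their number does not depend on $\tau$, and their norms tend to zero. So we may assume
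$$g_l=\sum_{i\le I,\ j\le J}\gamma^l_{ij}\,e^{2s_{ij}},\qquad s_{ij}:=\langle\xi_{ij},X\rangle,\qquad\sum_j|\xi_{ij}|^2\le\tfrac14 .$$
In the tensor case we absorb the small factors into the queries and take all query–key pairs, so that $\xi_{ij}=a_ik_j^\top$. In the general case we take $I=1$.

Landscapes are closed under positive scaling and $\delta$ is arbitrary. So we may also assume $\sum_l|\gamma^l_{ij}|\le\frac12$. Put $\gamma_{ij}(\theta):=\sum_l\theta_l\gamma^l_{ij}$.

**The instance.** Fix an integer $w$. For each $i\le I$, take the following rows from Lemma 6.1:

- $w$ rows with $\zeta_j=\xi_{ij}$ and $\beta=0$;
- one row with $\zeta_j=2\xi_{ij}$ and $\beta_j=w(\frac12-\gamma_{ij}(\theta))\in[0,w]$.

Give all remaining rows zero logits and uniform targets, so that their loss is zero. This is an instance in the sense of Definition 1.2. In the tensor case its queries are $a_i$, $2a_i$ and $0$, and its keys are $k_j$ and $0$.

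By Lemma 6.1, the function $L_q/w$, or $n^2L_c/w$, is affine in $\theta$. As $n\to\infty$ it tends in $C^2(\mathbb B)$ to
$$\frac12\sum_{i,j}e^{2s_{ij}}+\frac1{2w}\sum_{i,j}e^{4s_{ij}}-\sum_{i,j}\Big(\frac12-\gamma_{ij}(\theta)\Big)e^{2s_{ij}}+c(\theta)=\sum_l\theta_lg_l+\frac1{2w}\sum_{i,j}e^{4s_{ij}}+c(\theta),$$
where $c(\theta)$ is affine in $\theta$ and independent of $X$.

Subtract $c(\theta)$, and let $\tilde g_0,\dots,\tilde g_r$ be the coefficients of the resulting affine family. Part 2 holds by construction. Part 1 holds once we choose $w$ large and then $n$ large. Each $\tilde g_l$ is a landscape or a difference of two, so it lies in $\mathcal W$. ∎

### 6.3 Exact Interpolation

**Lemma 6.3.** Let $S\subset\mathbb B$ be finite, and let $g\in\mathcal V$ vanish on $S$ together with its gradient. Then $g$ is a $C^2$ limit of tensor landscapes that also vanish on $S$ together with their gradients.

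*Proof.* Let $\Lambda f$ be the list of values and gradients of $f$ on $S$. Choose $g_1,\dots,g_r\in\mathcal V$ so that the vectors $\Lambda g_l$ form a basis of $\Lambda\mathcal V$. Apply Lemma 6.2 to $g,g_1,\dots,g_r$.

For small $\delta$, the vectors $\Lambda\tilde g_l$ with $l\ge1$ still form a basis of $\Lambda\mathcal V$, with uniformly bounded inverse. The vector $\Lambda(\tilde g_0+\tilde g)$ lies in $\Lambda\mathcal V$ and has norm $O(\delta)$. Hence
$$\Lambda\Big(\tilde g_0+\tilde g+\sum_l\theta_l\tilde g_l\Big)=0$$
for some $\theta=O(\delta)$. This function is a landscape within $O(\delta)$ of $g$. ∎

## 7 Upper Bound for Randomized Algorithms

Section 7.1 turns two evaluations of $f$ into an unbiased evaluation of a nearby polynomial. Section 7.2 chooses the sample points, and Section 7.3 gives the algorithm.

### 7.1 Random Evaluations

Let $\mathbb S$ be the unit sphere of $\mathbb R^{d\times d}\times\mathbb R$, which has dimension $m$. We lift a function $f$ on $\mathbb B$ to $\mathbb S$ by $\bar f(Y,z):=f(Y)$.

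**Definition 7.1.** Let $q\ge2$ be an integer, and put
$$F(\vartheta):=\frac{\sin(q\vartheta/2)}{q\sin(\vartheta/2)},\qquad p:=2m(q-1),\qquad\sigma:=\frac{61}{q^2}.$$
Given $X\in\mathbb B$, let $x:=(X,\sqrt{1-|X|^2})\in\mathbb S$. Draw $\vartheta\in[0,\pi]$ with density proportional to $\omega(\vartheta):=F(\vartheta)^{4m}\sin^{m-1}\vartheta$. Independently, draw a uniform unit vector $v\perp x$. Define
$$Z_f(X):=\tfrac12\big(\bar f(x\cos\vartheta+v\sin\vartheta)+\bar f(x\cos\vartheta-v\sin\vartheta)\big),\qquad Tf(X):=\mathbb E\,Z_f(X).$$

**Lemma 7.2.** Let $f\in\mathcal V$ satisfy $M(f)\le1$.

- **Part 1.** $Tf\in\mathcal P_p$.
- **Part 2.** For every $X\in\mathbb B$, we have $|Tf(X)-f(X)|\le\sigma$ and $\mathrm{Var}\,Z_f(X)\le\sigma^2$.

*Proof of Part 1.* The Fejér kernel $F^2$ is a polynomial of degree $q-1$ in $\cos\vartheta$. Hence
$$Tf(X)=\int_{\mathbb S}\bar f(y)\,\mathsf k(\langle x,y\rangle)\,dy$$
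for a polynomial $\mathsf k$ of degree $p$.

The operator $T$ is a contraction in the uniform norm, and $\mathcal P_p$ is finite-dimensional. So it suffices to treat $f=\langle\zeta,X\rangle^t$, where $\zeta$ has rank one and norm one.

The integral is a polynomial of degree at most $p$ in $x\in\mathbb R^{m+1}$. It is invariant under every orthogonal map that fixes $(\zeta,0)$, because $\bar f$ is. It is therefore a polynomial in $\langle\zeta,X\rangle$ and $|x|^2$. On $\mathbb S$ it reduces to a polynomial of degree at most $p$ in $\langle\zeta,X\rangle$, which lies in $\mathcal P_p$. ∎

*Proof of Part 2.* Along a unit-speed great circle, the second derivative of $\bar f$ is at most $\|\nabla^2f\|+|\nabla f|\le2$ in absolute value. Thus $|Z_f(X)-f(X)|\le\vartheta^2$, and it is enough to show $\mathbb E\vartheta^4\le\sigma^2$.

On $[0,\pi/q]$ we have $F\ge2/\pi$ and $\sin\vartheta\ge2\vartheta/\pi$. On $[0,\pi]$ we have $|F|\le\pi/(q\vartheta)$ and $\sin\vartheta\le\vartheta$. Therefore
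$$\int_0^\pi\omega\ge\Big(\frac2\pi\Big)^{5m}\frac{(\pi/q)^m}m,\qquad\int_{\vartheta\ge t\pi/q}\omega\le t^{-3m}\,\frac{(\pi/q)^m}m .$$
Since $\pi(\pi/2)^{5/3}<7$ and $m\ge4$, we get $\Pr[\vartheta>7\tau/q]\le\tau^{-3m}\le\tau^{-12}$ for $\tau\ge1$. Integrating this tail gives $\mathbb E\vartheta^4\le\frac32(7/q)^4\le\sigma^2$. ∎

### 7.2 Sample Points

**Lemma 7.3.** Let $K:=\dim\mathcal P_p$. There are points $X_1,\dots,X_{2K}\in\mathbb B$ and functions $w_1,\dots,w_{2K}$ such that, for all $X\in\mathbb B$ and $P\in\mathcal P_p$,
$$P(X)=\sum_iw_i(X)P(X_i),\qquad\sum_iw_i(X)^2\le1 .$$

*Proof.* Let $\psi(X)\in\mathbb R^K$ list the values of a basis of $\mathcal P_p$. Choose the points to maximize $\det G$, where $G:=\sum_i\psi(X_i)\psi(X_i)^\top$. The maximum is positive.

Put $w_i(X):=\psi(X)^\top G^{-1}\psi(X_i)$. The first identity is immediate, and $\sum_iw_i(X)^2=\tau:=\psi(X)^\top G^{-1}\psi(X)$.

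Adding the point $X$ multiplies the determinant by $1+\tau$. The leverage scores of the resulting $2K+1$ points sum to $K$, so one of them is below $1/2$. Removing that point multiplies the determinant by more than $1/2$. By maximality, $(1+\tau)/2\le1$. ∎

### 7.3 Main Result

**Theorem 7.4.** Assume the following.

- $f\in\mathcal V$ and $M(f)\le1$. In particular, $f$ may be any member of $\mathcal F_\otimes$.
- $0<\epsilon\le1/2$.

There is a nonadaptive randomized algorithm that uses at most $(Cd^2/\epsilon)^{(2d-1)/2}\log(1/\epsilon)$ function values. With probability at least $2/3$, it returns a function $\hat f$ with $\sup_{\mathbb B}|\hat f-f|\le\epsilon/2$, together with an $\epsilon$-minimizer of $f$.

*Proof.* Take $q:=\lceil28/\sqrt\epsilon\rceil$, so that $3\sigma\le\epsilon/4$. Draw $Z_f(X_1),\dots,Z_f(X_{2K})$ independently, and set
$$\hat P(X):=\sum_iw_i(X)Z_f(X_i).$$
For each $X$,
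$$\mathbb E\hat P(X)=\sum_iw_i(X)\,Tf(X_i)=Tf(X),$$
where the second step uses Part 1 of Lemma 7.2 and Lemma 7.3. Also,
$$\mathrm{Var}\,\hat P(X)\le\sigma^2\sum_iw_i(X)^2\le\sigma^2,$$
where the first step uses independence and Part 2 of Lemma 7.2. By Chebyshev's inequality and the bias bound in Lemma 7.2, $|\hat P(X)-f(X)|\le3\sigma$ with probability at least $3/4$.

Fix an $(\epsilon/4)$-net of size at most $(9/\epsilon)^m$. Repeat the experiment $R$ times, where $R$ is the least odd integer above $8\ln(3(9/\epsilon)^m)$. At each net point, let $\hat f$ be the median of the $R$ estimates. By Hoeffding's inequality, each median has error above $\epsilon/4$ with probability at most $e^{-R/8}$. So with probability at least $2/3$, none does.

Extend $\hat f$ to $\mathbb B$ by taking a nearest net point. Since $f$ is $1$-Lipschitz, $\sup|\hat f-f|\le\epsilon/2$. A minimizer of $\hat f$ is then an $\epsilon$-minimizer of $f$.

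The algorithm uses $4KR$ values. Since $p\le56d^2/\sqrt\epsilon$, Part 3 of Lemma 5.2 gives
$$K\le(p+1)\Big(e\Big(1+\frac p{d-1}\Big)\Big)^{2d-2}\le d\,(Cd/\sqrt\epsilon)^{2d-1}.$$
Finally $R\le Cd^2\log(1/\epsilon)$, and the remaining factor $d^3$ is absorbed by enlarging $C$. ∎

## 8 Lower Bound for Randomized Algorithms

We plant a well in a random landscape. Section 8.1 constructs the features, Section 8.2 bounds what adaptive measurements reveal, and Section 8.3 combines the two.

### 8.1 Features

In the tensor case, let $E$ be the set of positions in the first row or the first column of a $d\times d$ matrix. In the general case, let $E$ be the set of all positions. Thus $\kappa:=|E|$ is $2d-1$ or $d^2$.

For an integer $\lambda\ge2$, consider the $K:=\lambda^\kappa$ integer arrays $\nu\in(\lambda,2\lambda]^E$. In the tensor case, complete each one to a rank-one matrix by $\nu_{ij}:=\nu_{i1}\nu_{1j}/\nu_{11}$. All entries are at most $4\lambda$. Define
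$$\Psi(X):=K^{-1/2}\big(\cos(2\pi d\langle\nu,X\rangle),\ \sin(2\pi d\langle\nu,X\rangle)\big)_\nu\in\mathbb R^{2K}.$$
Let $X_0\in\mathbb B$ have independent uniform entries in $[0,1/d]$ on $E$, and zeros elsewhere. Let $g\sim N(0,I_{2K})$ be independent of $X_0$.

**Lemma 8.1.**

- **Part 1.** The coordinates of $\Psi$ lie in $\mathcal W$, and $|\Psi(X)|=1$ for all $X$.
- **Part 2.** $\mathbb E\,\Psi(X_0)\Psi(X_0)^\top=I/(2K)$.
- **Part 3.** There is $\rho=C_d\sqrt{\log\lambda}\ge1$ such that, with probability at least $0.99$,
$$|g|\le20\sqrt{2K},\qquad\max_{\mathbb B}|\langle g,\Psi\rangle|\le\rho,\qquad M(\langle g,\Psi\rangle)\le\rho\lambda^2 .$$

*Proof.* Part 1 follows from Part 1 of Lemma 5.2 and $\cos^2+\sin^2=1$. Part 2 is the orthogonality of sines and cosines with distinct positive integer frequencies on the torus.

In Part 3, the bound on $|g|$ fails with probability at most $1/400$ by Markov's inequality. Let $\partial$ be a partial derivative of order $j\le2$. Then $\lambda^{-j}\partial\langle g,\Psi(X)\rangle$ is a centered Gaussian with variance at most $C_d$. When the bound on $|g|$ holds, it is $C_d\lambda\sqrt K$-Lipschitz in $X$. Take a union bound over a net of mesh $1/(\lambda\sqrt K)$, which has at most $\lambda^{C_d}$ points. ∎

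### 8.2 Adaptive Measurements

**Lemma 8.2.** Assume the following.

- $\mu=\mu(X_0)\in\mathbb R^{2K}$ satisfies $\mathbb E\mu\mu^\top=\tau I$.
- An algorithm adaptively measures $N'\le2K$ linear functionals of a vector $\theta$, and then outputs $\hat X$.
- $P_0$ and $P_1$ are the laws of $(X_0,\hat X)$ when $\theta=g$ and when $\theta=g+\mu$.

Then the total variation distance between $P_0$ and $P_1$ is at most $\sqrt{\tau N'/4}$.

*Proof.* By Gram–Schmidt, we may assume that the measurement directions $e_1,\dots,e_{N'}$ are orthonormal. A redundant direction can be replaced by a new one.

Condition on $X_0$, the random seed, and the earlier answers. The $t$-th answer then has law $N(0,1)$ under $P_0$ and $N(\langle\mu,e_t\rangle,1)$ under $P_1$. Hence
$$\mathrm{KL}(P_0\|P_1)\le\frac12\sum_t\mathbb E_0\langle\mu,e_t\rangle^2=\frac{\tau N'}2,$$
where the first step uses data processing and the chain rule, and the second uses that $e_t$ is independent of $X_0$ when $\theta=g$. Pinsker's inequality completes the proof. ∎

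### 8.3 Main Result

**Theorem 8.3.** Let $(\mathcal F,\kappa)$ be $(\mathcal F_\otimes,2d-1)$ or $(\mathcal F_{\rm gen},d^2)$. For $\epsilon\le\epsilon_d$,
$$N^{\rm ran}(\mathcal F,\epsilon)\ge\frac{c_d\,\epsilon^{-\kappa/2}}{\log(1/\epsilon)}.$$

*Proof.* Let $\Theta:=20\sqrt{2K}+8\rho$, and apply Lemma 6.2 to the coordinates of $\Theta\Psi$. We obtain functions $F_\theta$ that are affine in $\theta\in\mathbb R^{2K}$. Whenever $|\theta|\le\Theta$, the function $F_\theta$ is a landscape and
$$\|F_\theta-\langle\theta,\Psi\rangle\|_{C^2}\le\rho/4 .$$

Take $\theta:=g-8\rho\Psi(X_0)$. On the event of Part 3 of Lemma 8.1, we have $|\theta|\le\Theta$ and the following bounds:

- $M(F_\theta)\le\Gamma\rho\lambda^2$, for a constant $\Gamma$ depending only on $d$;
- $F_\theta(X_0)\le\rho-8\rho+\rho/4=-6.75\rho$;
- $F_\theta(X)\ge-\rho-4\rho-\rho/4=-5.25\rho$ whenever $\langle\Psi(X),\Psi(X_0)\rangle\le1/2$.

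Choose $\lambda:=\lfloor(\Gamma\epsilon)^{-1/2}\rfloor$ and $f_\theta:=F_\theta/(\Gamma\rho\lambda^2)$. On this event $f_\theta\in\mathcal F$. An error of $\epsilon$ for $f_\theta$ is an error of at most $\rho$ for $F_\theta$, so every $\epsilon$-minimizer $\hat X$ satisfies
$$\langle\Psi(\hat X),\Psi(X_0)\rangle>1/2. \tag{1}$$
A correct algorithm therefore achieves (1) with probability at least $0.99\cdot\frac23=0.66$.

If instead $\theta=g$, then $\hat X$ is independent of $X_0$. By Part 2 of Lemma 8.1 and Markov's inequality, (1) then has probability at most $2/K$.

Since $f_\theta$ is affine in $\theta$, any $N$ evaluations amount to $N'=N(m+1)$ linear measurements of $\theta$. Suppose $N'\le K/(32\rho^2)$. Lemma 8.2 with $\tau=32\rho^2/K$ gives $0.66\le\frac12+\frac2K$, which is false for large $\lambda$. Hence $N>K/(32\rho^2(m+1))\ge c_d\lambda^\kappa/\log\lambda$. ∎

## 9 Lower Bound for Deterministic Algorithms

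We construct a smooth peak in $\mathcal V$ that vanishes near a prescribed finite set. Section 9.1 gives the probability estimates, Section 9.2 the construction, and Section 9.3 the lower bound.

Throughout this section $d\ge5$, the number $h>0$ is small in terms of $d$, and
$$s:=\frac{2d}9>1,\qquad\eta:=h^s,\qquad\Delta(Z):=\prod_{j=1}^d\Big(1+\frac{\sigma_j(Z)}h\Big).$$
The random vector $a$ is uniform in the unit ball of $\mathbb R^d$.

### 9.1 Singular Value Estimates

**Lemma 9.1.**

- **Part 1.** $\Delta(Z+Z')\le\Delta(Z)\Delta(Z')$.
- **Part 2.** If $|Z|\le2$, then $\Pr[|Z^\top a|\le h]\le C_d\,\Delta(Z)^{-1}$ and $\Pr[|Z^\top a|\le4\eta]\le C_d\,\Delta(Z)^{-s}$.
- **Part 3.** If $Y\in\mathbb B$ is fixed and $X_0$ is uniform in $\mathbb B$, then $\mathbb E\,\Delta(Y-X_0)^{-s}\le C_d\,h^{sd-s^2/4}\log^d(1/h)$.

*Proof of Part 1.* Apply Fact 4.2 with $\varphi(t)=\log(1+t/h)$. ∎

*Proof of Part 2.* Work in the basis of left singular vectors of $Z$. The event $|Z^\top a|\le\delta$ confines the $j$-th coordinate of $a$ to absolute value at most $\min\{1,\delta/\sigma_j\}$. So its probability is at most $C_d\prod_j\min\{1,\delta/\sigma_j\}$. For $\sigma\le2$,
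$$\min\{1,h/\sigma\}\le\frac2{1+\sigma/h},\qquad\min\{1,4h^s/\sigma\}\le2^{s+1}\min\{1,h/\sigma\}^s .$$
Both claims follow. ∎

*Proof of Part 3.* The matrix $Y-X_0$ has bounded density and norm at most $2$. We have
$$\begin{aligned}\mathbb E\,\Delta(Y-X_0)^{-s}&\le C_d\,h^{sd}\prod_{l=0}^{d-1}\int_0^2\frac{\sigma^{2l}}{(h+\sigma)^s}\,d\sigma\\&\le C_d\,h^{sd}\prod_{l=0}^{d-1}\Big(h^{-(s-2l-1)_+}\log(1/h)\Big)\\&\le C_d\,h^{sd-s^2/4}\log^d(1/h),\end{aligned}$$
where the first step uses Fact 4.3 and $\prod_{i<j}(\sigma_i^2-\sigma_j^2)\le\prod_i\sigma_i^{2(d-i)}$, and the second splits each integral at $\sigma=h$. For the last step, if $x$ of the numbers $s-2l-1$ are positive, then they sum to $sx-x^2\le s^2/4$. ∎

### 9.2 A Peak with Holes

**Lemma 9.2.** Let $S\subset\mathbb B$ be nonempty, with $|S|\le h^{-d^2/9}$. Then there are $X_0\in\mathbb B$ and $f\in\mathcal V$ with these properties.

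- **Part 1.** $f$ vanishes in a neighborhood of $S$.
- **Part 2.** $f(X_0)\ge1/2$.
- **Part 3.** $M(f)\le\Gamma h^{-2}$, where $\Gamma\ge1$ depends only on $d$.

*Proof.* **Choice of the center.** Our choice of $s$ gives $sd-s^2/4-d^2/9=2s^2$. By Part 3 of Lemma 9.1, some $X_0\in\mathbb B$ satisfies
$$\Sigma:=\sum_{Y\in S}\Delta(Y-X_0)^{-s}\le C_d\,h^{2s^2}\log^d(1/h)\le h^{2s^2-2}. \tag{2}$$

**Few directions meet both the peak and a hole.** For $X\in\mathbb B$, let $\mathcal E_X$ be the event that
$$|(X-X_0)^\top a|\le h\quad\text{and}\quad|(X-Y)^\top a|\le4\eta\ \text{ for some }Y\in S .$$
Put $t:=\Delta(X-X_0)$. The first condition and Part 2 of Lemma 9.1 give $\Pr[\mathcal E_X]\le C_d/t$. The second condition gives
$$\Pr[\mathcal E_X]\le C_d\sum_{Y\in S}\Delta(X-Y)^{-s}\le C_d\,t^s\,\Sigma,$$
where the first step uses a union bound and Part 2 of Lemma 9.1, and the second uses $\Delta(Y-X_0)\le t\,\Delta(X-Y)$ from Part 1 of that lemma.

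Multiply this bound by the $s$-th power of the previous one. The factor $t$ cancels, leaving $\Pr[\mathcal E_X]^{s+1}\le C_d\Sigma$. By (2), for every $X\in\mathbb B$,
$$\Pr[\mathcal E_X]\le C_d\,h^{2(s-1)}=C_d\,(\eta/h)^2. \tag{3}$$

**The function.** Fix a smooth $\phi:\mathbb R^d\to[0,1]$ supported in the unit ball, with $\phi(0)=1$. Let $r_a(u):=\min_{Y\in S}|u-Y^\top a|$. Let $\chi_a$ be the convolution of $\min\{1,(r_a/\eta-2)_+\}$ with a standard mollifier of radius $\eta$. Then $0\le\chi_a\le1$, and:

- $\chi_a=0$ where $r_a\le\eta$;
- $\chi_a=1$ where $r_a\ge4\eta$;
- the derivatives of $\chi_a$ of order $j\le2$ are at most $C_d\eta^{-j}$.

Define
$$f(X):=\mathbb E_a\Big[\phi\big((X-X_0)^\top a/h\big)\,\chi_a(X^\top a)\Big].$$
For each $a$ the integrand is a smooth function of $X^\top a$, so it lies in $\mathcal V$ by Lemma 5.2. It depends continuously on $a$ in $C^2(\mathbb B)$, because $r_a$ is uniformly Lipschitz in $a$. Hence $f\in\mathcal V$.

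**Verification.** If $|X-Y|\le\eta$ for some $Y\in S$, then $r_a(X^\top a)\le\eta$ for every $a$. This proves Part 1.

At $X_0$ the integrand equals $1$ outside $\mathcal E_{X_0}$. By (3) and $s>1$, we get $f(X_0)\ge1/2$ for small $h$. This proves Part 2.

For Part 3, differentiate the integrand once or twice. Terms with no derivative on $\chi_a$ are at most $C_dh^{-2}$. The other terms vanish outside $\mathcal E_X$, and they are at most $C_d\eta^{-2}$ because $\eta\le h$. Therefore
$$M(f)\le C_d\Big(h^{-2}+\eta^{-2}\sup_X\Pr[\mathcal E_X]\Big)\le\Gamma h^{-2},$$
where the last step uses (3). ∎

### 9.3 Main Result

**Theorem 9.3.** For $d\ge5$ and $\epsilon\le\epsilon_d$, we have $N^{\rm det}(\mathcal F_\otimes,\epsilon)\ge c_d\,\epsilon^{-d^2/18}$.

*Proof.* Define $h$ by $\epsilon=h^2/(16\Gamma)$. Suppose a deterministic algorithm makes $N$ evaluations, where $N+1\le h^{-d^2/9}$.

Run it on the zero function, which is a tensor landscape. Let $S$ consist of its queries and its output $\hat X$. Take $f$ and $X_0$ from Lemma 9.2, and put $g:=-h^2f/(2\Gamma)$. Then $M(g)\le1/2$ and $g(X_0)\le-4\epsilon$.

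By Lemma 6.3, there is a tensor landscape $\tilde g$ with $\|\tilde g-g\|_{C^2}\le2\epsilon$ that vanishes on $S$ together with its gradient. Thus $\tilde g\in\mathcal F_\otimes$.

On $\tilde g$ the algorithm receives the same answers as on the zero function, so it again outputs $\hat X$. But $\tilde g(\hat X)=0$, while $\tilde g(X_0)\le-2\epsilon$. The algorithm fails. Hence every correct algorithm has $N+1>(16\Gamma\epsilon)^{-d^2/18}$. ∎
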